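# Likelihood landscapes of truncated mixtures of two Gaussians: A sharp universality theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When samples from a balanced mixture of two Gaussians with means $\pm\mu$ are truncated, the Expectation-Maximization (EM) algorithm still converges globally in one dimension, but it can acquire spurious fixed points in the plane. We ask which functions can occur as the population negative log-likelihood. For $d\ge2$, we show that every smooth function on a half-slab erected over the segment $[-\mu,\mu]$ occurs, up to a positive factor, an additive constant and an arbitrarily small error in any number of derivatives on compact sets. The truncation set can be a finite union of cubes. We also prove the converse: an open convex set has this property only if it lies in such a half-slab. As a consequence, truncation can create any number of spurious local optima at prescribed locations, and it can make randomly initialized EM and gradient EM converge to a prescribed wrong answer.

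## 1 Introduction

A truncated sample is one from which the observations outside some set have been discarded. If the set is known, it can be built into the likelihood, and the true parameter remains the global optimum. The rest of the landscape changes, however, and this determines whether local methods succeed.

For a single Gaussian the change is mild. The negative log-likelihood stays convex under every truncation, which underlies the algorithm of Daskalakis, Gouleakis, Tzamos and Zampetakis [3]. The untruncated balanced mixture of two Gaussians is also benign, and population EM converges to the true means from almost every start [4, 10]. With three components, spurious local optima appear even without truncation [5].

The closest earlier work treats two components under truncation. Nagarajan and Panageas [7] proved that for $d=1$ the only fixed points of EM are $0$ and $\pm\mu$. For $d=2$ they found a rectangle that creates another fixed point. Nagarajan et al. [6] introduced a gradient version of the algorithm and analyzed its convergence. Their experiments suggested that the additional fixed points might be strict saddles, and they proposed characterizing such points.

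We ask a question about the whole landscape. *For a fixed true mean, which functions can truncation produce, and on which regions of parameter space?*

Some related phenomena are known in other settings. Sample likelihoods of Gaussian mixtures can have arbitrarily many critical points [1], and truncated survival models can have spurious population optima [11]. Loss surfaces of large neural networks contain arbitrary patterns on low-dimensional slices [2]. Here the model is fixed and correctly specified, there are infinitely many samples, and the pattern fills an open set of parameters. We borrow the word *universality* from Voronin's theorem [8], in which translates of the zeta function approximate arbitrary nonvanishing analytic functions in a particular strip.

**Technical Challenges.** The negative log-likelihood is a difference of two convex functions, both determined by the same truncation. The truncation enters through nonnegative weights, so we must show that a cone, rather than a linear span, is dense. The converse needs an estimate that is uniform over all truncations, including those that shrink to a point or escape to infinity.

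**Our results and techniques.** A *half-slab* is a set

$$H=\{\lambda\in\mathbb R^d:\ \lambda\cdot\nu>0,\ \ |\lambda\cdot\xi|<\mu\cdot\xi\},\qquad \nu\neq0,\quad \nu\cdot\mu=0,\quad \mu\cdot\xi>0. \tag{1.1}$$

In the plane, it is a half-infinite strip, possibly slanted, whose base is the segment $[-\mu,\mu]$.

**Theorem 1.1** (Informal Statement). *Fix $\mu\ne0$ and a nonempty open convex set $U\subset\mathbb R^d$. Up to scaling and additive constants, the population negative log-likelihoods of truncations of the mixture approximate every smooth function on $U$ if and only if $U$ is contained in a half-slab.*

The construction puts almost all of the data near one distant point. The remaining data contribute three kinds of terms, which generate all functions by Euler's identity $\prod_{j\ge0}(1+w^{2^j})=(1-w)^{-1}$. For the converse, we continue the likelihood analytically along rays and use Landau's theorem on Laplace transforms. This bounds a radial derivative of the landscape by its oscillation, with a constant independent of the truncation.

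## 2 Background

### 2.1 Truncated Mixture Model

We use the model of [6, 7]. The covariance $\Sigma\succ0$ is known, the true mean is $\mu\neq0$, and $p_\lambda$ is the density of $\frac12\mathcal N(\lambda,\Sigma)+\frac12\mathcal N(-\lambda,\Sigma)$. A *truncation* is a measurable function $S:\mathbb R^d\to[0,1]$ with $\alpha=\int Sp_\mu>0$. Sets are identified with their indicators. Observations have density $Sp_\mu/\alpha$.

We write $x$ for $\Sigma^{-1}$ times an observation, and $\mathbb E$ for expectation over $x$. Its law has Gaussian tails, which justifies all differentiations under $\mathbb E$ below. Put

$$\ell(y)=\log\cosh y,\qquad L_\lambda(x)=\ell(\lambda\cdot x)-\ell(\mu\cdot x).$$

The likelihood ratio of the truncated models at $\lambda$ and $\mu$ is $e^{L_\lambda}/\mathbb Ee^{L_\lambda}$. Hence the population negative log-likelihood, normalized to vanish at its global minimizers $\pm\mu$, is

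$$f_S(\lambda)=A(\lambda)-G(\lambda),\qquad A(\lambda)=\log\mathbb Ee^{L_\lambda},\qquad G(\lambda)=\mathbb EL_\lambda. \tag{2.1}$$

Both $A$ and $G$ are even and convex. We often write $f$ for $f_S$. The update rules of [6] and [7] are, respectively,

$$\lambda_{k+1}=\lambda_k-\eta\nabla f(\lambda_k), \tag{Gradient-Truncated EM}$$

$$\nabla A(\lambda_{k+1})=\nabla G(\lambda_k). \tag{Truncated EM}$$

We use the function $\psi(z)=e^z-1-z$, the bound $|y|-\log2\le\ell(y)\le|y|$, and the inequalities

$$\ell(v+w)-\ell(v)\le|w|,\qquad\quad \ell(v+w)-\ell(v)\ge|w|-\log2\ \text{ if }vw\ge0. \tag{2.2}$$

The last two follow from $\cosh(v+w)/\cosh v=\cosh w+\tanh v\sinh w$.

### 2.2 Universality and Laplace transforms

For a compact set $K$, let $\|F\|_{r,K}=\max_{|\beta|\le r}\sup_K|\partial^\beta F|$ and $\operatorname{osc}_KF=\sup_KF-\inf_KF$.

**Definition 2.1.** A nonempty open set $U$ is a *domain of universality* if, for every $F\in C^\infty(U)$, compact $K\subset U$, integer $r\ge0$ and $\epsilon>0$, there are a truncation $S$ and numbers $T>0$ and $b$ such that
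$$\|Tf_S+b-F\|_{r,K}<\epsilon.$$

The constant $b$ has no effect on the algorithms, and $T$ only rescales the step size.

**Theorem 2.2** (Landau; see [9, Chapter II, §5]). *Let $\rho$ be a finite positive measure on $[0,\infty)$, and let $t^*$ be the supremum of the real $t$ for which $\hat\rho(t)=\int e^{ty}\,d\rho(y)$ is finite. If $t^*<\infty$, then $\hat\rho$ has no holomorphic continuation to a neighborhood of $t^*$.*

## 3 Universality on Half-Slabs

Fix a half-slab $H$ as in (1.1), a compact set $K\subset H$ and an integer $r\ge1$. In this section, all limits and error terms for functions of $\lambda$ refer to $\|\cdot\|_{r,K}$.

For $R>0$ and $x\in\mathbb R^d$, define
$$k_{R,x}(\lambda)=\psi\big(L_\lambda(x)-L_\lambda(R\nu)\big).$$
This is the first-order effect of a small amount of data at $x$ when the rest of the data is at $R\nu$.

**Lemma 3.1.** *Fix $R$, points $x_1,\dots,x_m$, a compact set $\mathcal Q\subset[0,\infty)^m$ and $\epsilon>0$. For every sufficiently large $T$, there are finite unions of axis-parallel cubes $S_q$, $q\in\mathcal Q$, such that $q\mapsto f_{S_q}$ is continuous and*
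$$\Big\|Tf_{S_q}-\sum_jq_jk_{R,x_j}\Big\|_{r,K}<\epsilon\qquad\text{for all }q\in\mathcal Q.$$

*Proof.* Let $P_q$ put mass $q_j/T$ at $x_j$ and its remaining mass at $R\nu$. Write $D_j=L_\lambda(x_j)-L_\lambda(R\nu)$. If the expectations in (2.1) are taken under $P_q$, the result is
$$\log\Big(1+\frac1T\sum_jq_j(e^{D_j}-1)\Big)-\frac1T\sum_jq_jD_j=\frac1T\sum_jq_jk_{R,x_j}+O(T^{-2}),$$
uniformly in $q$.

Now fix a large $T$. For each atom $x$ of $P_q$, take the cube centered at $\Sigma x$ with volume $\zeta P_q(\{x\})/p_\mu(\Sigma x)$, and let $S_q$ be the union of these cubes. They are disjoint for small $\zeta$. As $\zeta\to0$, their diameters tend to zero and their probabilities under the truncated law tend to the weights of $P_q$, uniformly in $q$. Hence $f_{S_q}$ converges to the displayed function, uniformly in $q$. For fixed $\zeta$, the side lengths are continuous in $q$, and so is $f_{S_q}$. □

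Let $\mathcal C_R$ be the convex cone generated by the real constants and the functions $k_{R,x}$, $x\in\mathbb R^d$. Let $\mathcal L$ be the set of $F\in C^\infty(H)$ whose distance from $\mathcal C_R$ tends to zero as $R\to\infty$. Then $\mathcal L$ is a convex cone, and it is closed under $\|\cdot\|_{r,K}$-limits in $C^\infty(H)$.

**Lemma 3.2.** $\mathcal L=C^\infty(H)$.

*Proof.* We use $\nu\cdot\mu=0$, $\min_K\lambda\cdot\nu>0$, and $\ell(y)=y-\log2+\log(1+e^{-2y})$. Below, $c>0$ is independent of $R$. Powers of $R$ arising from derivatives are absorbed by decreasing $c$.

*Step 1: linear functions.* Call $w$ *admissible* if $\lambda\cdot w<|\mu\cdot w|$ for all $\lambda\in K$. Given such a $w$, choose $\tau>0$ with $\lambda\cdot(\nu+\tau w)>0$ on $K$, and take $x=R(\nu+\tau w)$. Then
$$L_\lambda(x)-L_\lambda(R\nu)=\tau R\,\lambda\cdot w-\ell(\tau R\,\mu\cdot w)+O(e^{-cR}).$$
By admissibility, the exponential of this expression is $O(e^{-cR})$. Therefore
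$$k_{R,x}=-\tau R\,\lambda\cdot w+\text{const}+O(e^{-cR}).$$

The admissible vectors form an open set. Because $K\subset H$, this set contains both $\xi$ and $-\xi$. Every vector is thus a positive combination of two admissible vectors. So for each fixed $y\in\mathbb R^d$,

$$\text{the function }\lambda\cdot y\text{ is within }O(e^{-cR})\text{ of }\mathcal C_R. \tag{3.1}$$

In particular, $\mathcal L$ contains all affine functions.

*Step 2: exponentials.* For fixed $s\in\mathbb R^d$,
$$k_{R,R\nu+s}\ \longrightarrow\ \frac{e^{\lambda\cdot s}}{\cosh(\mu\cdot s)}-\lambda\cdot s+\text{const}.$$
By Step 1, $e^{\lambda\cdot s}\in\mathcal L$.

*Step 3: concave terms.* For fixed $x$,
$$k_{R,x}=-\ell(\lambda\cdot x)+R\,\lambda\cdot\nu+\text{const}+O(e^{-cR}).$$
By (3.1), the function $-R\,\lambda\cdot\nu$ is within $O(Re^{-cR})$ of $\mathcal C_R$. Adding it shows that $-\ell(\lambda\cdot x)\in\mathcal L$. Taking $x=y/2$ and adding an affine function gives $-\log(1+e^{-\lambda\cdot y})\in\mathcal L$ for every $y$.

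*Step 4: reversing the sign.* Suppose that $\lambda\cdot y>0$ on $K$, and put $w=e^{-\lambda\cdot y}$. Taking logarithms in Euler's identity gives
$$-w=\sum_{j\ge0}\Big(-\log\big(1+w^{2^j}\big)\Big)+\sum_{m\ge2}\frac{w^m}{m}.$$
Both series converge in $\|\cdot\|_{r,K}$, since $\max_Kw<1$. Their terms belong to $\mathcal L$ by Steps 2 and 3. Hence $-w\in\mathcal L$.

The closed linear space $\mathcal L\cap(-\mathcal L)$ therefore contains $e^{-\lambda\cdot y}$ for all $y$ near $\nu$. Taking difference quotients in $y$, we see that it contains $p(\lambda)e^{-\lambda\cdot\nu}$ for every polynomial $p$. Finally, for $F\in C^\infty(H)$, the Weierstrass theorem with derivatives approximates $Fe^{\lambda\cdot\nu}$ by polynomials in $\|\cdot\|_{r,K}$. □

**Theorem 3.3.** *Let $F\in C^\infty(H)$, let $\Gamma\subset K$ be finite, and let $\epsilon>0$. For every sufficiently large $T$, there are a finite union of axis-parallel cubes $S$ and a constant $b$ such that*
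$$\|Tf_S+b-F\|_{r,K}<\epsilon,$$
*and all derivatives of $Tf_S$ of orders $1,\dots,r$ agree exactly with those of $F$ on $\Gamma$.*

*Proof.* We may assume $\Gamma\neq\emptyset$. Let $J:C^\infty(H)\to\mathbb R^N$ list the derivatives in question. It is linear and onto. Choose $F_0,\dots,F_N$ within $\epsilon/2$ of $F$ such that $JF$ lies in the interior of the simplex with vertices $JF_i$.

By Lemma 3.2, we can approximate all the $F_i$ arbitrarily well by elements of a single cone $\mathcal C_R$. Apply Lemma 3.1 to the convex combinations of these elements. For every large $T$ this gives sets $S_\theta$, indexed by the standard simplex, such that $Tf_{S_\theta}$ is continuous in $\theta$ and, up to an additive constant, uniformly as close as we wish to $\sum_i\theta_iF_i$.

The map $\theta\mapsto J(Tf_{S_\theta})$ is then a small continuous perturbation of the affine homeomorphism $\theta\mapsto\sum_i\theta_iJF_i$. By Brouwer's theorem it takes the value $JF$. The corresponding $S_\theta$ has both required properties. □

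## 4 Rigidity Beyond Half-Slabs

An open convex set that is not contained in a half-slab either meets the line $\mathbb R\mu$ or contains the following configuration, as we verify in Theorem 4.7.

**Assumption 4.1.** *The set $K$ is compact, and its interior contains the points*
$$\omega_0,\qquad \mu+a_+\omega_0,\qquad -\mu+a_-\omega_0$$
*for some $\omega_0\ne0$ and $a_+,a_->0$.*

This assumption is in force through Theorem 4.6. Fix an open ball $\Omega\ni\omega_0$ and $\kappa\in(0,\frac12)$ such that $t\omega$ and $\pm\mu+ta_\pm\omega$ belong to $K$ whenever $\omega\in\Omega$ and $|t-1|\le\kappa$. **The constants $c$, $C$ and $O(1)$ never depend on the truncation.**

We first show that a landscape with bounded oscillation forces the data to concentrate near a pair of opposite points.

**Lemma 4.2.** *If $\operatorname{osc}_Kf\le1$, then $\sup_Kf\le C$, and there is $x_0\in\mathbb R^d$ such that*
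$$\mathbb E\min(|x-x_0|,|x+x_0|)\le C.$$

*Proof.* Fix $\omega\in\Omega$, and put $\sigma=\omega\cdot x$, $v=\mu\cdot x$ and $m=\mathbb E|\sigma|$. The functions $A_\pm(t)=A(\pm\mu+ta_\pm\omega)$ are convex and vanish at $t=0$. Since $A=f+G$ and $\ell$ is $1$-Lipschitz,

$$A_\pm(1)\le\frac{A_\pm(1+\kappa)-A_\pm(1)}{\kappa}\le\frac1\kappa+a_\pm m. \tag{4.1}$$

By (2.2), this implies
$$\mathbb E\big[e^{a_\pm(|\sigma|-m)};\ \pm v\sigma\ge0\big]\le2e^{1/\kappa}.$$
The two events cover the sample space. So the positive part of $|\sigma|-m$ has bounded expectation. Since $|\sigma|-m$ has mean zero, $\mathbb E\big||\sigma|-m\big|\le C$. For an independent copy $x'$ of $x$, we obtain
$$\mathbb E\min\big(|\omega\cdot(x-x')|,|\omega\cdot(x+x')|\big)=\mathbb E\big||\omega\cdot x|-|\omega\cdot x'|\big|\le C,$$
uniformly in $\omega\in\Omega$.

By compactness of the unit sphere, $\int_\Omega\min(|\omega\cdot p|,|\omega\cdot q|)\,d\omega\ge c\min(|p|,|q|)$ for all vectors $p,q$. Thus $\mathbb E\min(|x-x'|,|x+x'|)\le C$, and some value of $x'$ serves as $x_0$.

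It follows that $m\le|\omega\cdot x_0|+C$ and

$$G(\lambda)=|\lambda\cdot x_0|-|\mu\cdot x_0|+O(1)\qquad(\lambda\in K). \tag{4.2}$$

Choose the sign for which $\pm(\mu\cdot x_0)(\omega\cdot x_0)\ge0$. Then $G(\pm\mu+a_\pm\omega)\ge a_\pm m-C$. By (4.1), $f\le C$ at this point. The oscillation bound extends this to $K$. □

Landscapes may be arbitrarily small, so we also need estimates relative to their size. For a random variable $Z=Z(x)$, write $\tilde Z=Z-\mathbb EZ$ and $\Delta Z=Z(x)-Z(x')$, where $x'$ is an independent copy of $x$. Define
$$\Phi(\lambda)=e^{f(\lambda)}-1=\mathbb E\psi(\tilde L_\lambda),\qquad\delta=\sup_K\Phi,$$
$$\chi(z)=\sqrt{1+|z|^2}-1,\qquad V(Z)=\mathbb E\chi(\Delta Z).$$
The function $\chi$ is convex on $\mathbb C$ and comparable to $\min(|z|,|z|^2)$. For $s\ge1$ it satisfies $s\chi(z)\le\chi(sz)\le s^2\chi(z)$. Consequently,

$$\mathbb E\chi(\tilde Z)\le V(Z)\le4\,\mathbb E\chi(\tilde Z),\qquad V(Z_1+Z_2)\le2V(Z_1)+2V(Z_2). \tag{4.3}$$

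For real $y$ and complex $z$, we also have

$$\chi(y)\le C\psi(y),\qquad\quad |\psi(z)|\le C_B\big(\chi(z)+\psi(y)\big)\ \text{ if }\operatorname{Re}z\le y+B. \tag{4.4}$$

To see the second bound when $y\le1$, use $|\psi(z)|\le C_B\min(|z|,|z|^2)$. When $y>1$, use $e^y\le C\psi(y)$ and $|z|\le1+\chi(z)$. The first bound gives $V(L_\lambda)\le C\delta$ for $\lambda\in K$.

For the next two lemmas, fix $\omega\in\Omega$ and put $u=|\omega\cdot x|$ and $W=\ell(\mu\cdot x)$. Extend $L_t:=L_{t\omega}$ holomorphically to $\operatorname{Re}t>0$ by
$$L_t=tu-\log2+\log(1+e^{-2tu})-W.$$
The term $\log(1+e^{-2tu})$ is bounded over $u\ge0$, locally uniformly in $t$. Hence

$$|\tilde L_t-(t\tilde u-\tilde W)|\le C_t, \tag{4.5}$$

where $C_t$ denotes a constant that is locally bounded in $t$ and independent of the truncation.

**Lemma 4.3.** *For $\operatorname{Re}t>0$ we have $V(L_t)\le C_t\delta$. The holomorphic function $\Phi(t\omega)=\mathbb E\psi(\tilde L_t)$ satisfies $|\Phi(t\omega)|\le C\delta$ on the disc $|t-1|\le\kappa$.*

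*Proof.* The derivative of $L_t-L_1=\ell(tu)-\ell(u)$ with respect to $u$ is $t\tanh(tu)-\tanh u$. Its modulus is at most $C_t\tanh u$. For real $t\ge1$, it is at least $(t-1)\tanh u$. Therefore

$$|\Delta(L_t-L_1)|\le C_t|\Delta\ell(u)|,\qquad |\Delta(L_t-L_1)|\ge(t-1)|\Delta\ell(u)|\ \text{ for real }t\ge1. \tag{4.6}$$

The lower bound at $t=1+\kappa$, together with (4.3), gives $V(\ell(u))\le C\delta$. The upper bound then gives $V(L_t)\le C_t\delta$.

On the disc, (4.5) gives $\operatorname{Re}\tilde L_t\le\max(\tilde L_{1-\kappa},\tilde L_{1+\kappa})+C$. The second claim follows from (4.4). □

The next lemma is the main step.

**Lemma 4.4.** *Consider a sequence of truncations with $\delta>0$ along which $\Phi/\delta\to1$ uniformly on $K$. Then $V(\ell(\omega\cdot x))=o(\delta)$ for every $\omega\in\Omega$.*

*Proof.* It suffices to prove this along a subsequence of any given subsequence.

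*Step 1: a tail bound.* Choose $\varepsilon>0$ with $\omega\pm\varepsilon\mu\in\Omega$, and put
$$\lambda_\pm=\pm\mu+a_\pm(\omega\pm\varepsilon\mu)\in K,\qquad N=u+\varepsilon|\mu\cdot x|.$$
By (2.2), $L_{\lambda_\pm}\le a_\pm N$ everywhere, and $L_{\lambda_\pm}\ge a_\pm N-\log2$ when $\pm(\mu\cdot x)(\omega\cdot x)\ge0$. So at each $x$, one of the two signs satisfies $\tilde L_{\lambda_\pm}\ge a_\pm\tilde N-\log2$.

Let $M=\max(0,\tilde L_{\lambda_+},\tilde L_{\lambda_-},\tilde L_\omega)$. Then $\mathbb E\psi(M)\le3\delta$. Using $W=|\mu\cdot x|+O(1)$ and (4.5), we get
$$\tilde u+\varepsilon\tilde W\le C(1+M),\qquad \tilde u-\tilde W\le C(1+M).$$
On $\{\tilde u\ge0\}$, these imply $\tilde u+|\tilde W|\le C(1+M)$. There is therefore a constant $R_0>0$ such that $\tilde u>R\ge R_0$ forces $M\ge cR\ge1$. Since $\psi(M)\ge M^2/2$, we obtain

$$\mathbb E\big[1+|\tilde L_t|;\ \tilde u>R\big]\le C_t\,\delta/R\qquad(R\ge R_0). \tag{4.7}$$

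*Step 2: separating a Laplace transform.* Put $g(t)=\exp\big(-\mathbb E\log(1+e^{-2tu})\big)$. Both $|g|$ and $1/|g|$ are at most $C_t$, and
$$e^{\tilde L_t}=g(t)\,e^{t\tilde u-\tilde W}\,(1+e^{-2tu}).$$
Define a positive measure $\rho$ on $[R_0,\infty)$ by
$$\int\phi\,d\rho=\delta^{-1}\mathbb E\big[\phi(\tilde u)e^{-\tilde W};\ \tilde u>R_0\big].$$
Then

$$\Phi(t\omega)/\delta=h(t)+g(t)\hat\rho(t), \tag{4.8}$$

where
$$\delta\,h(t)=\mathbb E\big[\psi(\tilde L_t);\ \tilde u\le R_0\big]+\mathbb E\big[g(t)e^{t(\tilde u-2u)}e^{-\tilde W}-1-\tilde L_t;\ \tilde u>R_0\big].$$

By (4.5), the identity $e^y=\psi(y)+1+y$ and (4.7),
$$\hat\rho(1+\kappa)\le C\delta^{-1}\mathbb E\big[e^{\tilde L_{1+\kappa}};\ \tilde u>R_0\big]\le C.$$

We claim that $|h(t)|\le C_t$ on $\operatorname{Re}t>1$. On $\{\tilde u\le R_0\}$, (4.5) gives $\operatorname{Re}\tilde L_t\le\tilde L_1+C_t$. So the first expectation has modulus at most $C_t\delta$, by (4.4) and Lemma 4.3. The second has the same bound, by $\tilde u-2u\le0$, the bound on the total mass of $\rho$, and (4.7).

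*Step 3: continuation along the ray.* By Montel's theorem and tightness, we may pass to a subsequence such that $h\to h_*$ and $g\to g_*$ locally uniformly on $\operatorname{Re}t>1$, and $\rho\to\rho_*$ weakly. The function $g_*$ has no zeros and is positive for real $t$.

For $1<t<1+\kappa$, the bound on $\hat\rho(1+\kappa)$ lets us pass to the limit in (4.8). This gives

$$1=h_*(t)+g_*(t)\hat\rho_*(t). \tag{4.9}$$

Thus $(1-h_*)/g_*$ continues $\hat\rho_*$ holomorphically to the whole half-plane $\operatorname{Re}t>1$. By Theorem 2.2, $\hat\rho_*(t)$ is finite for all real $t$, and (4.9) holds for every $t>1$.

*Step 4: conclusion.* Fix a real $t\ge2$ and a number $R>R_0$ that is not an atom of $\rho_*$. The definition of $h$ and (4.7) give
$$\delta^{-1}\mathbb E\big[\psi(\tilde L_t);\ \tilde u\le R\big]\le h(t)+g(t)\int_{[R_0,R]}e^{ty}\,d\rho(y)+\frac{C_t}R.$$
By (4.9), the limit of the right side is at most $1+C_t/R$. Use $\chi\le C\psi$ on $\{\tilde u\le R\}$ and (4.7) on its complement, and then let $R\to\infty$. We obtain
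$$\limsup\ \delta^{-1}\mathbb E\chi(\tilde L_t)\le C,$$
with $C$ *independent of $t$*. By (4.6) and (4.3),
$$(t-1)V(\ell(u))\le V(L_t-L_1)\le2V(L_t)+2V(L_1).$$
Hence $\limsup V(\ell(u))/\delta\le C/(t-1)$. Letting $t\to\infty$ completes the proof. □

**Lemma 4.5.** *If $\operatorname{osc}_Kf\le1$, then $\sup_Kf\le C\operatorname{osc}_Kf$.*

*Proof.* Suppose not. Then there is a sequence of truncations with $\operatorname{osc}_Kf\le1$ and $\operatorname{osc}_Kf/\sup_Kf\to0$. By Lemma 4.2, $\sup_Kf$ is bounded, so $\Phi/\delta\to1$ uniformly on $K$. We will find $\omega\in\Omega$ with $\Phi(\omega)=o(\delta)$ along a subsequence.

Write the point $x_0$ from Lemma 4.2 as a nonnegative multiple of a unit vector, and pass to a subsequence along which this unit vector converges. Choose $\omega\in\Omega$ not orthogonal to the limit. After replacing $x_0$ by $-x_0$ if needed, there is a fixed closed ball in $\Omega$, centered at $\omega$ and of radius $r_0>0$, on which $\lambda\cdot x_0\ge0$ eventually.

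*Step 1: $V(L_\omega)=o(\delta)$.* Take $\varepsilon>0$ with $\omega\pm\varepsilon\mu\in\Omega$. Put $p=(\omega\cdot x,\mu\cdot x)\in\mathbb R^2$, define $p'$ from $x'$ in the same way, and set
$$D=\min(|p-p'|,|p+p'|),\qquad Q=\max(|p|,|p'|).$$
Since $|\ell'(y)|\le\min(1,|y|)$, we have $|\Delta W|\le D\min(1,Q)$.

The three linear forms $\sigma_j(q)=q_1+j\varepsilon q_2$, $j\in\{-1,0,1\}$, are pairwise linearly independent. So for each $q\in\mathbb R^2$, at most one of them has $|\sigma_j(q)|<c|q|$. Some $j$ therefore satisfies
$$|\sigma_j(p)^2-\sigma_j(p')^2|=|\sigma_j(p-p')|\,|\sigma_j(p+p')|\ge c^2DQ.$$
Since $\ell'(y)\ge y/(1+y)$ for $y\ge0$, it follows that
$$|\ell(\sigma_j(p))-\ell(\sigma_j(p'))|\ge cD\min(1,Q)\ge c|\Delta W|.$$
Lemma 4.4, applied to $\omega$ and $\omega\pm\varepsilon\mu$, now gives $V(W)=o(\delta)$. By (4.3), $V(L_\omega)=o(\delta)$.

*Step 2: large values of $\tilde L_\omega$ are negligible.* By (4.2), for $\lambda\in K$,
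$$\tilde L_\lambda(x)=|\lambda\cdot x|-|\lambda\cdot x_0|-|\mu\cdot x|+|\mu\cdot x_0|+O(1).$$
These functions are even in $x$, so we may assume $\omega\cdot x\ge0$. For $|\lambda-\omega|\le r_0$, we then have
$$\tilde L_\lambda-\tilde L_\omega\ge(\lambda-\omega)\cdot(x-x_0)-C,\qquad|\tilde L_\omega|\le C(1+|x-x_0|).$$

Let $M'$ be the maximum of $\tilde L_\lambda$ over the $2d$ points $\omega\pm r_0e_i$, where the $e_i$ are the coordinate vectors. Then $M'\ge\tilde L_\omega+c|\tilde L_\omega|-C$ and $\mathbb E\psi(M')\le2d\,\delta$. For large $R$, on $\{\tilde L_\omega>R\}$ this gives $\psi(\tilde L_\omega)\le Ce^{-cR}\psi(M')$. On the complement, (4.4) gives $\psi(\tilde L_\omega)\le C_R\chi(\tilde L_\omega)$. Thus
$$\Phi(\omega)\le C_RV(L_\omega)+Ce^{-cR}\delta.$$
Passing to the limit along the sequence and then letting $R\to\infty$ yields $\Phi(\omega)/\delta\to0$, a contradiction. □

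**Theorem 4.6.** *Under Assumption 4.1, there is a constant $C$ such that every truncation $S$ satisfies*
$$\max_{|t-1|\le\kappa/2}\Big|\frac d{dt}f_S(t\omega_0)\Big|\le C\operatorname{osc}_Kf_S.$$

*Proof.* Suppose first that $\operatorname{osc}_Kf\le1$. By Lemma 4.5, $\delta\le C\operatorname{osc}_Kf$. Lemma 4.3 and Cauchy's estimate bound $\frac d{dt}\Phi(t\omega_0)$ by $C\delta$. Since $f=\log(1+\Phi)$ and $\Phi\ge0$ for real $t$, the claim follows.

Now suppose that $\operatorname{osc}_Kf>1$, and put $u=|\omega_0\cdot x|$. Convexity of $A$ gives
$$\frac{d^2}{dt^2}f(t\omega_0)\ge-\mathbb E\frac{u^2}{\cosh^2(tu)}\ge-\frac1{t^2}\ge-4\qquad(|t-1|\le\kappa).$$
So $f(t\omega_0)+2t^2$ is convex on this interval. Its derivative on the middle half is bounded by $C(1+\operatorname{osc}_Kf)\le2C\operatorname{osc}_Kf$, which gives the claim. □

We can now state and prove the main theorem.

**Theorem 4.7.** *Let $\mu\neq0$. A nonempty open convex set $U\subset\mathbb R^d$ is a domain of universality if and only if it is contained in a half-slab. If it is not, the approximation in Definition 2.1 already fails for $r=0$.*

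*Proof.* Sufficiency follows from Theorem 3.3, after multiplying $F$ by a smooth cutoff that equals one near $K$. Suppose now that $U$ lies in no half-slab.

*Case 1: $U$ meets $\mathbb R\mu$.* We use the correlation argument of [7]. With $v=\mu\cdot x$,
$$\frac d{dt}f(t\mu)=\frac{\operatorname{Cov}\big(e^{L_{t\mu}},\,v\tanh(tv)\big)}{\mathbb Ee^{L_{t\mu}}}.$$
For $t>0$, the function $v\tanh(tv)$ increases with $|v|$. The function $L_{t\mu}$ decreases with $|v|$ if $t<1$ and increases if $t>1$. Hence $f(t\mu)$ decreases on $(0,1)$ and increases on $(1,\infty)$. Since $f$ is even, $U$ contains a segment on which every landscape is monotone. A function that is not monotone on this segment cannot be approximated.

*Case 2: $U$ misses $\mathbb R\mu$.* Separation gives $\nu\perp\mu$ with $\lambda\cdot\nu>0$ on $U$. If $\mu$ were outside the open symmetric convex set $\operatorname{conv}(U\cup-U)$, a second separation would give $\xi$ with $|\lambda\cdot\xi|<\mu\cdot\xi$ on $U$. Then $U$ would lie in a half-slab.

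Hence $\mu=\theta\lambda_1-(1-\theta)\lambda_2$ with $\lambda_1,\lambda_2\in U$, and $0<\theta<1$ because $\pm\mu\notin U$. The point $\omega_0=(\lambda_1+\lambda_2)/2\in U$ is nonzero and satisfies
$$\lambda_1=\mu+2(1-\theta)\omega_0,\qquad\lambda_2=-\mu+2\theta\omega_0.$$
So Assumption 4.1 holds for some compact $K\subset U$.

By Theorem 4.6, every uniform limit $F$ on $K$ of functions $Tf_S+b$ satisfies
$$|F(t\omega_0)-F(t'\omega_0)|\le C\,|t-t'|\operatorname{osc}_KF$$
for $t,t'$ within $\kappa/2$ of $1$. This fails for $F(\lambda)=\sin(n\,\omega_0\cdot\lambda)$ when $n$ is large. □

## 5 Consequences for Gradient-Truncated EM

The fixed points of both update rules are the critical points of $f$. Theorem 3.3 lets us prescribe their positions and types.

**Corollary 5.1.** *Let $\gamma_1,\dots,\gamma_n\notin\mathbb R\mu$ be distinct up to sign, and suppose that $\mu\notin\operatorname{conv}\{\pm\gamma_1,\dots,\pm\gamma_n\}$. For any symmetric matrices $B_1,\dots,B_n$, there are a finite union of cubes $S$ and $T>0$ such that*
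$$\nabla f_S(\gamma_i)=0,\qquad T\,\nabla^2f_S(\gamma_i)=B_i\qquad(i=1,\dots,n).$$

*Proof.* Separation gives $\xi$ with $|\gamma_i\cdot\xi|<\mu\cdot\xi$ for all $i$. Choose $\nu\perp\mu$ orthogonal to none of the $\gamma_i$. Since $f$ is even, we may change signs so that all $\gamma_i$ lie in the half-slab (1.1). Apply Theorem 3.3 with $r=2$ to a smooth function with the required derivatives. □

Taking $B_i=I$ produces any number of strict spurious local minima, already for $d=2$. For $n=1$ the convex hull condition is automatic, so every point off the line $\mathbb R\mu$ is a strict spurious local minimum for some truncation.

Control of the whole landscape also gives control of the basins of attraction.

**Corollary 5.2.** *Let $\mu\cdot\xi>0$ and $E=\{\lambda:|\lambda\cdot\xi|<\mu\cdot\xi\}$, and fix $\gamma\in E\setminus\mathbb R\mu$. Let $\pi$ be an absolutely continuous distribution on $\mathbb R^d$, and let $\epsilon,\eta_0>0$. There is a finite union of cubes for which the following holds with probability at least $\pi(E)-\epsilon$ over $\lambda_0\sim\pi$. Truncated EM, and Gradient-Truncated EM with any step size $0<\eta\le\eta_0$, converge to $\gamma$ or $-\gamma$.*

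*Proof.* Choose $\nu\perp\mu$ with $\gamma\cdot\nu>0$, and let $H$ be as in (1.1). Take a compact set $K_0\subset H$ containing $\gamma$, with $\pi(K_0\cup-K_0)\ge\pi(E)-\epsilon$. Define
$$F(\lambda)=|\lambda|^2-\log(\lambda\cdot\nu)-\log\big((\mu\cdot\xi)^2-(\lambda\cdot\xi)^2\big)+y\cdot\lambda,$$
with $y$ chosen so that $\nabla F(\gamma)=0$. Then $\nabla^2F\succeq2I$, and the sublevel sets of $F$ are compact convex subsets of $H$.

Let $B=\max_{K_0}F$ and $K=\{F\le B+3\}$. For arbitrarily large $T$, Theorem 3.3 gives $g=Tf_S+b$ with $\|g-F\|_{2,K}\le1$, $\nabla^2g\succeq I$ on $K$, and $\nabla g(\gamma)=0$. The set $K_1=K\cap\{g\le B+1\}$ satisfies $K_0\subset K_1\subset\{F\le B+2\}$. By symmetry, it suffices to consider $\lambda_0\in K_0$.

Gradient-Truncated EM is gradient descent on $g$ with step $\eta/T$. The first two derivatives of $g$ on $K$ are bounded independently of $T$. For large $T$, every step from $K_1$ therefore stays in $K$ and lowers $g$ by at least $\frac{\eta}{2T}|\nabla g|^2$. The iterates remain in $K_1$ and converge to its only critical point, $\gamma$.

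A step of Truncated EM minimizes the convex function
$$m_k(\lambda)=A(\lambda)-G(\lambda_k)-\nabla G(\lambda_k)\cdot(\lambda-\lambda_k).$$
The minimum exists because $\nabla G(\lambda_k)\cdot w<\operatorname{ess\,sup}|w\cdot x|$ for all $w\ne0$. We have $m_k\ge f$, with equality at $\lambda_k$. Thus $f\le f(\lambda_k)$ on the whole segment $[\lambda_k,\lambda_{k+1}]$. If $\lambda_k\in K_1$, this segment cannot meet $\partial K$, where $g\ge B+2$, so $\lambda_{k+1}\in K_1$. Since $S$ is bounded, $\nabla^2A\preceq\Lambda I$ for some $\Lambda$, and each step lowers $f$ by at least $|\nabla f(\lambda_k)|^2/(2\Lambda)$. Again the iterates converge to $\gamma$. □

For example, take $\xi=\mu$ and any absolutely continuous initialization in the ball $\{|\lambda|<|\mu|\}$. Then the probability of converging to the prescribed wrong answer can be made arbitrarily close to one.

## 6 Conclusion

Along the line through the true means, no truncation disturbs the monotonicity that makes the one-dimensional problem tractable. On a half-slab beside that line, truncation can produce any smooth landscape, and half-slabs are exactly the maximal convex regions with this property. In particular, no strict saddle theorem holds for arbitrary truncations when $d\ge2$.

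Our sets may consist of many cubes and have very small mass $\alpha$, so the results do not settle the behavior of a single box or of light truncation. Two natural next questions are how small $\alpha$ must be to realize a given landscape to a given accuracy, and which non-convex sets are domains of universality.
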